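\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{\bf Model-following control for online trajectory tracking\\[0.5ex] with unstable zero dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a nonlinear system in Byrnes-Isidori form can track, with arbitrary output precision, every small reference that is revealed only at run-time, while its state stays near an equilibrium.
We assume a measured state, a controllable linearisation, bounded matched perturbations, and known, analytic, hyperbolic internal dynamics.
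Minimum phase turns out not to be necessary.
A Lie algebra computed from the internal dynamics splits the zeros into removable and rigid ones, and arbitrary precision is attainable if and only if no rigid zero is unstable.
If there are unstable zeros and all of them are removable, the least input amplitude for precision $r\to0$ has the exact order $r^{-1/(\nu-1)}$, with an explicit integer $\nu$.
The lower bound holds for all causal deterministic controllers, and a model-following controller with a vibrating model attains it.
For single-input systems of relative degree at least two, all zeros are removable for almost every value of one second-order Taylor coefficient.
A case study gives an exact large-signal threshold for balancing a pendulum on a cart that tracks a reference along an inclined rail.
\end{abstract}

\noindent\textbf{\textsf{Keywords:\hspace{0.5em}}}
Model-following control, non-minimum-phase systems, trajectory tracking, vibrational control, performance limitations

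\section{Introduction}
In model-following control (MFC), a model control loop (MCL) generates a trajectory at run-time and a process control loop (PCL) keeps the process close to it \cite{Erz68}.
Tietze, Wulff and Reger \cite{TWR25} use this architecture for \emph{online trajectory tracking}, where the future of the reference is unknown.
They show that high gain in the PCL gives arbitrary precision despite matched perturbations, and that starting the model at the process state attenuates peaking.
Their internal dynamics are input-to-state stable.
A minimum-phase hypothesis of this kind is also standard in funnel control \cite{BIR23}. It persists in recent dither-based and prescribed-performance designs \cite{WTP26,TB26}, and \cite{TB26} lists its removal as open.

There are good reasons to regard the hypothesis as unavoidable.
Unstable zeros limit the tracking performance of linear systems \cite{QD93}, and corresponding limits hold for nonlinear systems in strict-feedback form \cite{SBKM99,AHK08}.
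Grizzle, Di Benedetto and Lamnabhi-Lagarrigue \cite{GDL94} prove that minimum phase is necessary for asymptotic tracking of an open set of references by an analytic compensator.
Stable inversion \cite{DCP96} avoids these limits, but it uses the entire future of the reference.

On the other hand, fast oscillations can change the averaged behaviour of a system \cite{Kap51,Mee80}.
They have been used to place zeros of averaged linear loops \cite{LMR87}, to follow inadmissible paths with driftless systems \cite{Liu97,MS03}, and to stabilise and steer underactuated mechanisms \cite{Bul02,MCB03}.
Closest to our mechanism is the work of Bressan and Rampazzo \cite{BR10}, where the squared velocity of a vibrating constraint acts as a one-sided input.
To our knowledge, this literature does not give a necessary and sufficient condition for online tracking with unstable zero dynamics, nor the least control effort that such tracking requires.

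\textbf{Contribution:}
We answer both questions near an equilibrium, for square systems in Byrnes-Isidori form with measured state, controllable linearisation, and known, analytic, hyperbolic internal dynamics.
We define an index $\nu\in\{1,2,\dots,\infty\}$ through Lie brackets at the equilibrium.
Theorem~\ref{thm:main} shows that arbitrary output precision for small references requires only bounded effort if $\nu=\infty$, which is the minimum-phase case.
Precision $r$ requires effort of exact order $r^{-1/(\nu-1)}$ if $2\le\nu<\infty$.
If $\nu=1$, arbitrary precision is impossible while the state stays near the equilibrium.
Linear non-minimum-phase systems have $\nu=1$, but among nonlinear single-input systems of relative degree at least two this case is exceptional (Corollary~\ref{cor:generic}).
For the generic single-input case we give an explicit design whose effort has optimal order in both the precision and the size of the reference.
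We take the exact model initialisation from \cite{TWR25} and the averaging from vibrational control. Linearising along a closed trajectory is the idea of Coron's return method \cite{Cor92}; see also \cite{Son92}.

\textbf{Structure:}
Section~\ref{sec:problem} states the problem.
Section~\ref{sec:zeros} defines the index and gives the main result.
The controller is constructed in Section~\ref{sec:design}, and Section~\ref{sec:case} treats the cart and pendulum.
The appendix contains the proofs.

\section{Problem Definition}\label{sec:problem}
The process has $m$ inputs and $m$ outputs and is given by
\begin{subequations}\label{eq:system}
\begin{align}
\dot\xi&=A\xi+B\big(a(\xi,\eta)+b(\xi,\eta)\,u+\Delta(\xi,\eta,t)\big),\\
\dot\eta&=q(\xi,\eta),\\
y_i&=\xi_{i,1},\qquad i=1,\dots,m.
\end{align}
\end{subequations}
The external state $\xi$ stacks the derivatives $\xi_{i,j}=y_i^{(j-1)}$, $1\le j\le n_i$.
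Thus $(A,B)$ consists of $m$ integrator chains, and the $i$-th column of $B$ is the unit vector belonging to $\xi_{i,n_i}$.
The internal state is $\eta\in\R^{n_\eta}$.
We write $x=(\xi,\eta)$ and $\bar n=\max_in_i$, and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{ass:main}
The following holds near $x=0$.
The functions $a$, $b$ and $q$ are known, $a$ and $b$ are continuous, $b(0)$ is invertible, and $q$ is real analytic with $q(0)=0$.
With $P=\partial_\xi q(0)$ and $Q=\partial_\eta q(0)$, the matrix $Q$ has no eigenvalue on the imaginary axis, and the pair
\begin{align}\label{eq:linearisation}
\left(\begin{bmatrix}A&0\\P&Q\end{bmatrix},\begin{bmatrix}B\\0\end{bmatrix}\right)
\end{align}
is controllable.
The perturbation $\Delta$ is any function that is piecewise continuous in $t$, locally Lipschitz in $x$, and bounded in norm by a known $\delta\ge0$.
\end{assumption}

The eigenvalues of $Q$ are the \emph{zeros} of the system, and $\mathcal E^+$ denotes the unstable subspace of $Q$.
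The system is minimum phase if $\mathcal E^+=\{0\}$.

For a reference $y_\rd$ with components $y_{\rd,i}\in C^{n_i}$, let $\xi_\rd$ stack the derivatives $y_{\rd,i}^{(j-1)}$, and let $v_\rd$ have the components $y_{\rd,i}^{(n_i)}$. Then $\dot\xi_\rd=A\xi_\rd+Bv_\rd$.
Let $\mathcal R_\rho$ be the set of references with $\|\xi_\rd(t)\|\le\rho$ and $\|v_\rd(t)\|\le\rho$ for all $t\ge0$.

A \emph{controller} is any deterministic rule that produces a locally bounded measurable input, and a unique closed-loop solution, from the past and present values of $x$, $\xi_\rd$ and $v_\rd$.
Our lower bounds use only its causality: for fixed $x(0)$ and $\Delta$, references that agree on $[0,t]$ give solutions that agree on $[0,t]$.

\begin{definition}\label{def:precision}
Let $0<\rho\le R$. A controller achieves precision $r$ for $(R,\rho)$ if
\begin{align*}
\sup_{t\ge0}\|x(t)\|\le R\qquad\text{and}\qquad\limsup_{t\to\infty}\|y(t)-y_\rd(t)\|\le r
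\end{align*}
for all $\|x(0)\|\le\rho$, all $y_\rd\in\mathcal R_\rho$ and all $\Delta$.
Its effort is the supremum of $\|u(t)\|$ over these solutions and over $t\ge0$.
The infimum of the efforts of all such controllers is $U(R,\rho,r)$, with $U=\infty$ if there is none.
\end{definition}

\begin{rem}
The controller may depend on $r$, but the state bound $R$ and the reference size $\rho$ stay fixed as $r\to0$.
Unlike in \cite{TWR25}, the problem is local, and the precision refers to $y$ rather than to all of $\xi$.
Corollary~\ref{cor:minphase} shows that the second difference is essential.
\end{rem}

\section{Rigid and Removable Zeros}\label{sec:zeros}
Suppose that $\xi$ is bounded and the output error tends to zero.
Then the errors in $\xi_{i,1},\dots,\xi_{i,n_i-1}$ tend to zero too.
If $n_i\ge2$, however, the error in the last state $\xi_{i,n_i}$ of the chain only has to vanish on average.
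Its higher moments remain free, and they act on $\eta$ whenever $q$ is nonlinear in $\xi_{i,n_i}$.
This section identifies the directions that can be reached in this way.

\subsection{The Index}
For $s\in\R^m$ and multi-indices $\alpha$, expand
\begin{align}\label{eq:expansion}
q(Bs,\eta)=\sum_\alpha s^\alpha q_\alpha(\eta).
\end{align}
The vector field $q_0$ describes the zero dynamics.
For an integer $k\ge2$, let
\begin{align*}
\mathcal S_k=\{s\in\R^m\mid s_i=0\text{ whenever }n_i<k\}.
\end{align*}
Let $\mathcal G_k$ be the Lie algebra generated by those $q_\alpha$ for which $|\alpha|\ne1$ and $\alpha_i=0$ whenever $n_i<k$. Put
\begin{align*}
\mathcal V_k=\{X(0)\mid X\in\mathcal G_k\}\quad(k\ge2),\qquad\mathcal V_1=\R^{n_\eta}.
\end{align*}
These subspaces decrease with $k$, and $\mathcal V_k=\{0\}$ for $k>\bar n$.
They are invariant under $Q$, because $q_0\in\mathcal G_k$ and $[X,q_0](0)=QX(0)$.

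\begin{definition}
The eigenvalues of $Q$ on $\mathcal V_2$ are the removable zeros. The eigenvalues of the induced map on $\R^{n_\eta}/\mathcal V_2$ are the rigid zeros.
The index of the system is
\begin{align*}
\nu=\sup\{k\ge1\mid\mathcal E^+\subseteq\mathcal V_k\}.
\end{align*}
\end{definition}

Thus $\nu=\infty$ means minimum phase, and $\nu=1$ means that some rigid zero is unstable.
In all other cases $\nu$ is one of the relative degrees $n_i$.

\subsection{Tracking Precision and Control Effort}
\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:main} hold.
There is $R_0>0$ such that for every $R\in(0,R_0]$ there is $\rho_0\in(0,R]$ with the following properties for all $\rho\in(0,\rho_0]$.
\begin{enumerate}
\item[a)] If $\nu=\infty$, then $U(R,\rho,r)$ is bounded as $r\to0$.
\item[b)] If $2\le\nu<\infty$, there are $c,C>0$, independent of $r$, such that for all sufficiently small $r>0$,
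\begin{align*}
c\,r^{-1/(\nu-1)}\le U(R,\rho,r)\le C\,r^{-1/(\nu-1)}.
\end{align*}
\item[c)] If $\nu=1$, there is $r>0$ such that no controller achieves precision $r$ for $(R,\rho)$, even with unbounded effort.
\end{enumerate}
In particular, every precision can be achieved for $(R,\rho)$ if and only if all rigid zeros have negative real part.
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

In a) and b), the controller of Section~\ref{sec:design} keeps the output error below $r$ for all $t\ge1$.
The proof also shows which parts of the tracking problem do require minimum phase.

\begin{cor}\label{cor:minphase}
In the setting of Theorem~\ref{thm:main}, the following are equivalent.
\begin{enumerate}
\item[a)] The system is minimum phase.
\item[b)] The least effort $U(R,\rho,r)$ is bounded as $r\to0$.
\item[c)] Every precision can be achieved with $\xi-\xi_\rd$ in place of $y-y_\rd$ in Definition~\ref{def:precision}.
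\end{enumerate}
\end{cor}

\begin{rem}
If $q$ is linear, or depends on $\xi$ only through $y$, then $\mathcal V_2=\{0\}$ and every zero is rigid.
This is why Theorem~\ref{thm:main} is consistent with the limits in \cite{QD93,SBKM99,AHK08}.
It is consistent with \cite{GDL94} because the error in b) is small but need not converge to zero.
\end{rem}

Two examples illustrate the index.
For $m=2$, $n_1=2$, $n_2=3$ and
\begin{align*}
\dot\eta=\eta+y_1+\beta_1\dot y_1^2+\beta_2\ddot y_2^2,
\end{align*}
the least effort has order $r^{-1/2}$ if $\beta_2\ne0$, and order $r^{-1}$ if $\beta_2=0\ne\beta_1$.
If $\beta_1=\beta_2=0$, arbitrary precision is impossible.
For $m=1$, $n_1=2$ and
\begin{align*}
\dot\eta_1=-\eta_1+y+\dot y^2,\qquad\dot\eta_2=\eta_2+y+\eta_1^2,
\end{align*}
the term $\dot y^2$ does not reach the unstable mode through $Q$.
Nevertheless $\nu=2$, because $[q_2,[q_2,q_0]]=(0,2)^\top$.
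So the criterion cannot be reduced to a linear stabilisability test on $Q$ and the vectors $q_\alpha(0)$.

\section{Model-Following Control with a Vibrating Model}\label{sec:design}
The MCL adds a fast oscillation to the reference, and the PCL imposes the result on the process.
The oscillation is almost invisible in $y$.
Its amplitude is chosen by feedback of $\eta$ and serves as an input to the internal dynamics.

\subsection{Control Design}
\textbf{Waveform:}
We use a smooth $1$-periodic function $w$ that vanishes near the integers and satisfies
\begin{align}\label{eq:waveform}
|w|\le1,\qquad\int_0^1\tau^jw\,\rd\tau=0\ \ (0\le j<\bar n),\qquad\mu_j\coloneqq\int_0^1w^j\,\rd\tau>0\ \ (j\ge2).
\end{align}
To construct it, take a smooth bump in $(0,\frac12)$ with values in $[0,1]$ that equals $1$ on an interval of length $\ell$ and has support of length at most $2\ell$.
Cancel its integrals against $1,\tau,\dots,\tau^{\bar n-1}$ by a combination of fixed functions in $C_c^\infty(\frac12,1)$ that are dual to these monomials.
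The correction is bounded by $C\ell$. For small $\ell$ this gives $|w|\le1$ and $\mu_j\ge\ell-(C\ell)^2>0$ for all $j\ge2$.

Let $w_0=w$ and $w_{j+1}(\tau)=\int_0^\tau w_j$.
By \eqref{eq:waveform}, the functions $w_0,\dots,w_{\bar n}$ are $1$-periodic and vanish near the integers.

\textbf{Loops:}
Let $1/\eps$ be a positive integer and let $A-BK$ be Hurwitz.
Following \cite{TWR25}, we use a linear model with exact initialisation,
\begin{subequations}\label{eq:mfc}
\begin{align}
\dot\xi^\star&=A\xi^\star+B(v_\rd+v^\star),\qquad\xi^\star(0)=\xi(0),\\
u&=b(x)^{-1}\big(-a(x)+v_\rd+v^\star-K\zeta\big).
\end{align}
\end{subequations}
Here $\zeta_{i,j}=\tilde\eps^{\,j-n_i-1}(\xi_{i,j}-\xi^\star_{i,j})$ is the scaled error of the PCL, with $\tilde\eps=\eps^{\bar n}$.

\textbf{Start-up:}
On $[0,1)$, the input $v^\star$ moves the internal state towards a target $\bar\eta$.
Since \eqref{eq:linearisation} is controllable, the inverse function theorem gives $\sigma_0,C>0$ with the following property.
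For $\sigma\le\sigma_0$, any two points of norm at most $2\sigma$ are joined in unit time by a solution of $\dot\xi=A\xi+Bv$, $\dot\eta=q(\xi,\eta)$ whose state and continuous input are bounded by $C\sigma$.
We take for $v^\star$ such an input from $(\xi(0)-\xi_\rd(0),\eta(0))$ to $(0,\bar\eta)$.
Then $\xi^\star(1)=\xi_\rd(1)$.

\textbf{Vibration:}
At each time $t_l=l\eps\ge1$ we choose an amplitude $s_l\in\R^m$ and apply
\begin{align}\label{eq:vibration}
v^\star(t)=\eps^{-1}s_l\,w'(t/\eps),\qquad t\in[t_l,t_{l+1}).
\end{align}
Integration gives
\begin{align}\label{eq:model_error}
\xi^\star_{i,j}(t)-\xi_{\rd,i,j}(t)=s_{l,i}\,\eps^{n_i-j}\,w_{n_i-j}(t/\eps).
\end{align}
The model returns to the reference at the end of each period, so a change of amplitude causes no transient.
For small $s$, the averaged internal dynamics at zero reference are
\begin{align}\label{eq:averaged}
f_s(\eta)=\int_0^1q\big(Bs\,w(\tau),\eta\big)\,\rd\tau=q_0(\eta)+\sum_{|\alpha|\ge2}\mu_{|\alpha|}\,s^\alpha q_\alpha(\eta).
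\end{align}

\begin{lem}\label{lem:estimates}
Under Assumption~\ref{ass:main}, there are $R_0>0$ and $C_0\ge1$ with the following property.
Let $\rho$ and $\|\bar\eta\|$ be at most $\sigma\le R_0$, and let $\|x(0)\|\le\rho$ and $y_\rd\in\mathcal R_\rho$.
Let $k\ge2$ and $s_l\in\mathcal S_k$ with $\|s_l\|\le R_0$.
As long as $\|x\|\le R_0$, we have $\|\xi-\xi^\star\|\le C_0\eps^{\bar n}$, the start-up satisfies
\begin{align}\label{eq:startup}
\|x\|\le C_0(\sigma+\eps),\qquad\|u\|\le C_0,\qquad\|\eta(1)-\bar\eta\|\le C_0(\rho+\eps),
\end{align}
and each later period $[t_l,t_{l+1}]$ satisfies $\|\eta-\eta(t_l)\|\le C_0\eps$ and
\begin{gather}
\|y-y_\rd\|\le C_0\big(\|s_l\|\,\eps^{k-1}+\eps^{\bar n}\big),\qquad\|u\|\le C_0\big(1+\|s_l\|/\eps\big),\label{eq:error_effort}\\
\big\|\eta(t_{l+1})-\eta(t_l)-\eps f_{s_l}(\eta(t_l))\big\|\le C_0\,\eps\,(\rho+\eps).\label{eq:euler}
\end{gather}
\end{lem}
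\begin{proof}
See the appendix.
\end{proof}

Because the model is initialised exactly, the PCL contributes only a bounded term to $u$, however high its gain.
All growth of the effort is due to the vibration.

\subsection{Choice of the Amplitudes}
By \eqref{eq:euler}, the internal state follows an Euler scheme for $\dot\eta=f_s(\eta)$, and the reference acts as a small disturbance.
At $s=0$ the amplitude has no first-order effect.
We therefore operate near a small closed orbit on which the vibration is already active.

Let $\Phi_s^t$ be the flow of $f_s$.
A \emph{cycle} applies amplitudes $s^1,\dots,s^N$ for durations $p_1,\dots,p_N$, and then the amplitude $0$ for unit time. Its end point is
\begin{align}\label{eq:cycle}
\Psi(\eta,p)=\Phi_0^1\circ\Phi_{s^N}^{p_N}\circ\dots\circ\Phi_{s^1}^{p_1}(\eta).
\end{align}

\begin{lem}\label{lem:cycle}
Let Assumption~\ref{ass:main} hold with $2\le\nu<\infty$, and let $N=2\dim\mathcal V_\nu$.
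For every small $\sigma>0$ there are amplitudes $s^1,\dots,s^N\in\mathcal S_\nu$ of norm less than $\sigma$, positive durations $\bar p$ and a point $\bar\eta$ such that
\begin{enumerate}
\item[a)] $\Psi(\bar\eta,\bar p)=\bar\eta$, and the path of this cycle stays in the ball $\|\eta\|<\sigma$;
\item[b)] the pair $(\partial_\eta\Psi,\partial_p\Psi)$ at $(\bar\eta,\bar p)$ is stabilisable in discrete time.
\end{enumerate}
\end{lem}
\begin{proof}
See the appendix.
\end{proof}

Choose $L$ such that $\partial_\eta\Psi+\partial_p\Psi\,L$ is Schur stable.
At the start $T$ of each cycle, beginning with $T=1$, the controller computes
\begin{align}\label{eq:durations}
p=\bar p+L\big(\eta(T)-\bar\eta\big).
\end{align}
It applies $s^j$ for $\lfloor p_j/\eps\rfloor$ periods, $j=1,\dots,N$, and then $0$ for $1/\eps$ periods.
This design attains the upper bound in Theorem~\ref{thm:main}\,b).

\subsection{Explicit Design for Generic Single-Input Systems}
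Let $m=1$ and $n=n_1\ge2$, so that $q_2(0)=\frac12\,\partial^2q/\partial\xi_n^2\,(0)$.
If $(Q,q_2(0))$ is stabilisable, no cycle is needed.
With $\bar q=\mu_2\,q_2(0)$, choose a row $L$ such that $Q+\bar qL$ is Hurwitz, and set
\begin{align}\label{eq:explicit}
\bar\eta=-\sigma^2Q^{-1}\bar q,\qquad s_l=\sqrt{\sigma^2+L\big(\eta(t_l)-\bar\eta\big)}.
\end{align}
The bias $\sigma^2$ lets the non-negative quantity $s_l^2$ act in both directions.

\begin{thm}\label{thm:generic}
Let Assumption~\ref{ass:main} hold with $m=1$ and $n\ge2$. Let $\mathcal E^+\ne\{0\}$ and let $(Q,q_2(0))$ be stabilisable.
Then $\nu=n$, and there are $R_0,c_1,C_1,c,C>0$ such that the following holds for $0<\rho\le R\le R_0$.
\begin{enumerate}
\item[a)] If $\rho\le c_1R^2$, then for all $r>0$ below a threshold that depends on $\rho$,
\begin{align*}
c\,\big(\rho^{n/2}/r\big)^{1/(n-1)}\le U(R,\rho,r)\le C\,\big(\rho^{n/2}/r\big)^{1/(n-1)}.
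\end{align*}
The upper bound is attained by \eqref{eq:mfc}, \eqref{eq:vibration}, \eqref{eq:explicit} with $\sigma^2$ proportional to $\rho$.
\item[b)] If $\rho\ge C_1R^2$, some precision $r>0$ cannot be achieved for $(R,\rho)$.
\end{enumerate}
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

For relative degree two, the product of the least effort and the precision thus has the order of the reference size.
The stabilisability hypothesis holds for almost all nonlinearities.

\begin{cor}\label{cor:generic}
Let $m=1$ and $n\ge2$, and fix any $P$ and $Q$ as in Assumption~\ref{ass:main}.
For all $q_2(0)$ outside a finite union of proper subspaces, $(Q,q_2(0))$ is controllable and every zero is removable.
\end{cor}

In particular, an arbitrarily small term proportional to $\xi_n^2$ removes the precision limit of such a linear non-minimum-phase system, for sufficiently small references.

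\section{Case Study: Cart and Pendulum}\label{sec:case}
A cart moves on a rail that is inclined by $\vartheta\in[0,\pi/2)$ and carries a freely swinging inverted pendulum.
The cart position $y$, measured uphill, shall follow an online reference.
The force on the cart is the only input, so it must balance the pendulum as well.

\subsection{Model and Index}
We normalise the pendulum length and the gravitational acceleration to one.
Let $\varphi$ be the angle between the pendulum and the upward normal of the rail, positive in the uphill direction. Then
\begin{align}\label{eq:cart}
\ddot y=a+b\,u+\Delta,\qquad\ddot\varphi=\cos\vartheta\,\sin\varphi-(\ddot y+\sin\vartheta)\cos\varphi,
\end{align}
where $a$ and $b>0$ are known smooth functions of $(\varphi,\dot\varphi)$, and $|\Delta|\le\delta$.
The upright position is $\varphi=\vartheta$.
With $\eta_1=\varphi-\vartheta$ and $\eta_2=\dot\varphi+\dot y\cos\varphi$ we obtain
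\begin{align*}
\dot\eta_1=\eta_2-\dot y\cos\varphi,\qquad\dot\eta_2=\sin\eta_1-\dot y\,\eta_2\sin\varphi+\dot y^2\sin\varphi\cos\varphi.
\end{align*}
Assumption~\ref{ass:main} holds, the zeros are $\pm1$ for every $\vartheta$, and $q_2(0)=(0,\sin\vartheta\cos\vartheta)^\top$.

On a horizontal rail, all generators of $\mathcal G_2$ vanish at the origin. Hence $\nu=1$, and the precision is limited.
On an inclined rail, $(Q,q_2(0))$ is controllable. Hence $\nu=2$, and precision $r$ requires a force of order $1/r$.

\subsection{Large References}
For this system we can also determine exactly how large the references may be.
Given $\rho,J>0$, consider all references with $y_\rd(0)=\dot y_\rd(0)=0$ whose acceleration is bounded by $\rho$ and has Lipschitz constant at most $J$.
Their position and velocity are unrestricted. The cart starts at rest at $y=0$.

\begin{thm}\label{thm:cart}
For \eqref{eq:cart} and these references, the following are equivalent.
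\begin{enumerate}
\item[a)] $\rho<\sin\vartheta$.
\item[b)] There are an initial state of the pendulum and constants $\varphi_{\max}<\pi/2$ and $V$ such that, for every $r>0$, some controller guarantees
\begin{align*}
|y-y_\rd|\le r,\qquad|\varphi|\le\varphi_{\max},\qquad|\dot\varphi|+|\dot y-\dot y_\rd|\le V
\end{align*}
for all $t\ge0$, all references and all perturbations.
\end{enumerate}
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

In physical units the threshold is $g\sin\vartheta$, the acceleration of a body sliding freely down the rail.
For a slope of $10^\circ$ it is about $1.7\,\mathrm{m/s^2}$.

\section{Conclusion}
Near an equilibrium with analytic hyperbolic internal dynamics and controllable linearisation, only the unstable rigid zeros prevent online tracking with arbitrary output precision.
Unstable removable zeros instead force the input to grow, at a rate fixed by the index $\nu$, and a model-following controller attains this rate.
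The design needs the internal state and an actuator that can follow the vibration.
Our general results do not cover zeros on the imaginary axis, output feedback, large references, or controllers that let $\xi$ leave the neighbourhood of the equilibrium.

\section*{Appendix}
Throughout, $c$ and $C$ are positive constants that may change from line to line.
Unless stated otherwise, they do not depend on $R$, $\rho$, $r$, $\sigma$ or $\eps$.
We decrease $R_0\le1$ finitely many times.

\medskip\noindent
\textbf{Proof of Lemma~\ref{lem:estimates}:}
Choose $R_0\le\sigma_0$ so small that all points considered below lie in a ball on which $a$ and $b^{-1}$ are bounded and $q$ is Lipschitz.
The scaled error satisfies
\begin{align*}
\tilde\eps\,\dot\zeta=(A-BK)\zeta+B\Delta,\qquad\zeta(0)=0.
\end{align*}
Hence $\|\zeta\|\le\delta\int_0^\infty\|e^{(A-BK)t}B\|\,\rd t$ for every $\tilde\eps$.
This gives $\|\xi-\xi^\star\|\le C\eps^{\bar n}$ and $\|u\|\le C(1+\|v^\star\|)$.

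On $[0,1]$, the function $\xi^\star-\xi_\rd$ is the external part of the steering trajectory.
So $\xi$ differs from that part by at most $\rho+C\eps$, and Gronwall's inequality for $\eta$ gives \eqref{eq:startup}.

The bounds \eqref{eq:error_effort} follow from \eqref{eq:vibration} and \eqref{eq:model_error}, since $s_{l,i}=0$ unless $n_i\ge k$.
Finally, on $[t_l,t_{l+1}]$ we have
\begin{align*}
\|\xi(t)-Bs_l\,w(t/\eps)\|\le\rho+C\eps,\qquad\|\eta(t)-\eta(t_l)\|\le C\eps.
\end{align*}
Integrating $\dot\eta=q(\xi,\eta)$ over the period gives \eqref{eq:euler}.\hfill$\square$

\medskip\noindent
\textbf{An invariant manifold:}
We use two classical results.

Nagano's theorem \cite{Nag66}: if $\mathcal G$ is a Lie algebra of real analytic vector fields, then every point lies on an immersed analytic submanifold whose tangent space at each of its points $\eta$ is $\{X(\eta)\mid X\in\mathcal G\}$.

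Krener's theorem \cite{Kre74}: let a family of smooth vector fields on a $d$-dimensional manifold generate a Lie algebra that spans the tangent space at a point $o$.
Then for every $p_{\max}>0$ there are $d$ members of the family and times in $(0,p_{\max})^d$ at which the composition of their flows, applied to $o$, has rank $d$ as a function of the times.

Fix $k\ge2$, and let $\mathcal M$ be a small embedded piece of the Nagano manifold of $\mathcal G_k$ through $0$.
Locally $\mathcal M=\{h=0\}$ for an analytic submersion $h$, and $H=Dh(0)$ has kernel $\mathcal V_k$.
If $\mathcal V_k=\R^{n_\eta}$, then $h$ is void.
For $s\in\mathcal S_k$ put
\begin{align*}
\hat q(s,\eta)=\sum_{|\alpha|\ne1}s^\alpha q_\alpha(\eta).
\end{align*}
This field is tangent to $\mathcal M$, so $Dh\,\hat q$ vanishes where $h=0$.
Hadamard's lemma gives an analytic matrix function $M$ with
\begin{align}\label{eq:tangent}
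Dh(\eta)\,\hat q(s,\eta)=M(s,\eta)\,h(\eta).
\end{align}
Differentiating at the origin gives $HQ=\bar QH$ with $\bar Q=M(0,0)$.
Thus $\bar Q$ represents the map induced by $Q$ on $\R^{n_\eta}/\mathcal V_k$.
It is Hurwitz if $k\le\nu$ and has an unstable eigenvalue if $k>\nu$.
Since $f_s=\int_0^1\hat q(s\,w(\tau),\cdot)\,\rd\tau$, the flows $\Phi_s^t$ with $s\in\mathcal S_k$ leave $\mathcal M$ locally invariant.

\medskip\noindent
\textbf{Proof of Lemma~\ref{lem:cycle}:}
Take $k=\nu$ and $d=\dim\mathcal V_\nu\ge1$.

\noindent i) Accessibility:
Consider the fields $f_s$ with $s\in\mathcal S_\nu$ and $\|s\|<\sigma$.
For each order $j$, the span of their $j$-jets at $0$ is finite-dimensional, hence closed.
It therefore contains the jets of the derivatives $\partial_s^\alpha f_s|_{s=0}$.
By \eqref{eq:averaged} and $\mu_{|\alpha|}>0$, it contains the jets of all generators of $\mathcal G_\nu$.
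The value of an iterated bracket at $0$ is multilinear in finite jets of its entries.
So the Lie algebra generated by the $f_s$ spans $\mathcal V_\nu=T_0\mathcal M$ at $0$.

The fields are uniformly bounded, so any composition of $d$ of their flows, applied to $0$, is analytic on a common box $|p_j|<p_{\max}$.
Krener's theorem on $\mathcal M$ gives $s^1,\dots,s^d$ such that
\begin{align*}
\Gamma(p_1,\dots,p_d)=\Phi_{s^d}^{p_d}\circ\dots\circ\Phi_{s^1}^{p_1}(0)
\end{align*}
has rank $d$ somewhere in this box.
By analyticity, it has rank $d$ at points arbitrarily close to $0$.

\noindent ii) Closing the cycle:
Repeat the amplitudes in reverse order, $s^{2d+1-j}=s^j$, and for the moment allow durations of either sign in \eqref{eq:cycle}.
We have $\Psi(0,0)=0$, and $\partial_\eta\Psi(0,0)=e^Q$ does not have the eigenvalue $1$.
So for $p$ in a small box around $0$, the map $\Psi(\cdot,p)$ has a unique fixed point $\eta(p)$ near $0$, and $\eta(p)$ is analytic.
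The same argument applies to the restriction of $\Psi$ to $\mathcal M$. By uniqueness, $\eta(p)\in\mathcal M$.

Let $(p_1,\dots,p_d)$ be a small point at which $\Gamma$ has rank $d$, and take
\begin{align*}
p=(p_1,\dots,p_d,-p_d,\dots,-p_1).
\end{align*}
The flows cancel in pairs, so $\Psi(\cdot,p)=\Phi_0^1$ and $\eta(p)=0$.
The derivative of $\Psi(0,\cdot)$ with respect to the first $d$ durations is an invertible matrix times $D\Gamma$, and has rank $d$.
Hence some $d\times d$ minor of $\partial_p\Psi(\eta(p),p)$ is an analytic function of $p$ that is not identically zero.
Its zero set has empty interior.
We can thus choose $\bar p$ outside this set, arbitrarily small and with all entries \emph{positive}.
Put $\bar\eta=\eta(\bar p)$. The path of the cycle shrinks to the origin as $\bar p\to0$, which gives a).

\noindent iii) Stabilisability:
The range of $\partial_p\Psi$ at $(\bar\eta,\bar p)$ lies in $T_{\bar\eta}\mathcal M=\ker Dh(\bar\eta)$. It has dimension $d$, so it equals this space.
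The matrix $\partial_\eta\Psi$ leaves the space invariant. Hence $Dh(\bar\eta)\,\partial_\eta\Psi=\Lambda\,Dh(\bar\eta)$ for a matrix $\Lambda$.
As $\bar p\to0$ we have $\Lambda\to e^{\bar Q}$, so $\Lambda$ is Schur stable for small $\bar p$.
A left eigenvector of $\partial_\eta\Psi$ that annihilates $\partial_p\Psi$ is a combination of the rows of $Dh(\bar\eta)$, and its eigenvalue is therefore an eigenvalue of $\Lambda$.
The Hautus test gives b).\hfill$\square$

\medskip\noindent
\textbf{The obstruction due to causality:}
All lower bounds in Theorems~\ref{thm:main} and~\ref{thm:generic} follow from the next lemma.

\begin{lem}\label{lem:causal}
Let Assumption~\ref{ass:main} hold. Let $H$ have full row rank, let $HQ=\bar QH$, and let $\bar Q$ have an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$.
There is $\theta>0$, independent of $\rho$, with the following property.
Suppose that to every $y_\rd\in\mathcal R_\rho$ there are assigned, causally, a bounded $C^1$ function $z$ and a continuous function $E\ge0$ with
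\begin{align}\label{eq:defect}
\|\dot z-\bar Qz-HP\xi_\rd\|\le\theta\big(\|z\|+\rho\big)+E.
\end{align}
Then $\limsup_{t\to\infty}E(t)\ge\theta\rho$ for some $y_\rd\in\mathcal R_\rho$.
\end{lem}

\begin{proof}
i) A pulse that excites the zero:
Let $\ell$ be a complex unit row vector with $\ell\bar Q=\lambda\ell$.
The row $\big(\ell HP(\lambda I-A)^{-1},\ \ell H\big)$ is a non-zero left eigenvector of the system matrix in \eqref{eq:linearisation}.
Controllability gives
\begin{align}\label{eq:hautus}
\ell HP(\lambda I-A)^{-1}B\ne0.
\end{align}
Let $\phi\in C_c^\infty((0,1),\R^m)$, and let $\xi_\phi$ be its stack of derivatives.
Integration by parts gives
\begin{align*}
\int_0^1e^{-\lambda t}\xi_\phi\,\rd t=(\lambda I-A)^{-1}B\,\operatorname{diag}(\lambda^{n_i})\int_0^1e^{-\lambda t}\phi\,\rd t.
\end{align*}
So we can fix such a $\phi\in\mathcal R_1$ with $\gamma\coloneqq\big|\int_0^1e^{-\lambda t}\ell HP\xi_\phi\,\rd t\big|>0$.

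\noindent ii) Smallness of the defect:
Suppose that $\limsup E<\theta\rho$ for every reference, and put $D=\dot z-\bar Qz-HP\xi_\rd$.
The matrix $\bar Q$ is hyperbolic and $z$ is bounded.
Integrating the stable part forwards and the unstable part backwards gives
\begin{align*}
\limsup\|z\|\le C_2\limsup\|HP\xi_\rd+D\|,
\end{align*}
where $C_2$ depends only on $\bar Q$.
For $\theta\le\min\{1,1/(2C_2)\}$, inequality \eqref{eq:defect} then gives $\limsup\|z\|\le2C_2(\|HP\|+2)\rho$.
Using \eqref{eq:defect} again, we find $C_3$, independent of $\theta$ and $\rho$, such that for every reference
\begin{align}\label{eq:small_defect}
\|D(t)\|\le C_3\theta\rho
\end{align}
holds for all sufficiently large $t$.

\noindent iii) Two references with the same past:
We claim that there are $\tau$ and $y_\rd\in\mathcal R_\rho$, vanishing on $[\tau,\infty)$, such that \eqref{eq:small_defect} holds on all of $[\tau,\infty)$ both for $y_\rd$ and for $y_\rd+\rho\,\phi(\cdot-\tau)$.

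Suppose not, and start with the zero reference.
Choose $\tau_1$ such that \eqref{eq:small_defect} holds on $[\tau_1,\infty)$, and add the pulse $\rho\,\phi(\cdot-\tau_1)$.
For the new reference, \eqref{eq:small_defect} fails at some $T_1\ge\tau_1$, but it holds from some $\tau_2>T_1+1$ on.
Add a pulse at $\tau_2$ and continue in this way.
The pulses have disjoint supports, so their sum belongs to $\mathcal R_\rho$.
By causality, \eqref{eq:small_defect} fails for this sum at all the times $T_j\to\infty$.
This contradicts ii) and proves the claim.

\noindent iv) Contradiction:
Since $z$ is bounded, both references from iii) satisfy
\begin{align*}
\ell z(\tau)=-\int_\tau^\infty e^{-\lambda(t-\tau)}\,\ell\big(HP\xi_\rd+D\big)\,\rd t.
\end{align*}
By causality the left-hand sides agree.
Subtracting gives $\gamma\rho\le2C_3\theta\rho/\operatorname{Re}\lambda$, which is false for small $\theta$.
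\end{proof}

\noindent
\textbf{Proof of Theorem~\ref{thm:main}:}

\noindent i) Upper bound in b):
Apply Lemma~\ref{lem:cycle} with $\sigma=R/(8C_0)$, and use \eqref{eq:mfc}, \eqref{eq:vibration} and \eqref{eq:durations}.
The matrix $\partial_\eta\Psi+\partial_p\Psi\,L$ is Schur stable. So there are a norm $|\cdot|_*$, a radius $\kappa>0$ and $\gamma<1$ with the following property.
If $|\eta-\bar\eta|_*\le\kappa$ and $p=\bar p+L(\eta-\bar\eta)$, then all $p_j$ are positive, the path of the cycle from $\eta$ stays in the ball of radius $2\sigma$, and
\begin{align*}
|\Psi(\eta,p)-\bar\eta|_*\le\gamma\kappa.
\end{align*}
Suppose that a cycle of the process starts with $|\eta(T)-\bar\eta|_*\le\kappa$.
Rounding changes each duration by at most $\eps$.
By \eqref{eq:euler} and the discrete Gronwall inequality, $\eta$ stays within $C'(\rho+\eps)$ of the path and ends within $C'(\rho+\eps)$ of $\Psi(\eta(T),p)$, in both norms.
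Here $C'$ depends on the cycle, but not on $\rho$ or $\eps$.
By \eqref{eq:startup}, we may also assume $|\eta(1)-\bar\eta|_*\le C'(\rho+\eps)$.

Choose $\rho_0,\eps_0\le\sigma$ with $C'(\rho_0+\eps_0)\le\min\{(1-\gamma)\kappa,\sigma\}$, and let $\rho\le\rho_0$ and $\eps\le\eps_0$.
By induction, every cycle starts with $|\eta(T)-\bar\eta|_*\le\kappa$.
For $t\ge1$ we get $\|\eta\|\le3\sigma$, and $\|\xi\|\le\rho+\sigma+C\eps\le3\sigma$ after decreasing $\eps_0$.
On $[0,1]$ we have $\|x\|\le R/4$.
These estimates hold up to the first time at which $\|x\|=R$, and they give $\|x\|\le3R/4$. So there is no such time.

Since $\nu\le\bar n$, Lemma~\ref{lem:estimates} gives $\|y-y_\rd\|\le C\eps^{\nu-1}$ for $t\ge1$, and $\|u\|\le C/\eps$ for $t\ge0$.
Taking $\eps$ of order $r^{1/(\nu-1)}$ proves the upper bound.

\noindent ii) Statement a):
Here $e^Q$ is Schur stable, and step i) applies with $N=0$, $\bar\eta=0$ and $s_l=0$.
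The effort is bounded independently of $\eps$, and $\|\xi-\xi_\rd\|\le C_0\eps^{\bar n}$ for $t\ge1$.

\noindent iii) An error that cannot be removed:
Let $\nu<k\le\bar n+1$, and take $h$, $H$, $M$ and $\bar Q$ as in \eqref{eq:tangent}.
Split $\xi=\chi+Bs$, where $s\in\mathcal S_k$ has the entries $s_i=\xi_{i,n_i}$ for $n_i\ge k$.
Split $\xi_\rd=\chi_\rd+Bs_\rd$ and $e=\xi-\xi_\rd=e_\chi+Be_s$ in the same way.
Let $\iota\in\mathcal S_k$ have the entries $e_{i,n_i-1}$ for $n_i\ge k$. These exist because $k\ge2$, and
\begin{align*}
\dot\iota=e_s,\qquad\|\iota\|\le\|e_\chi\|.
\end{align*}
By \eqref{eq:expansion} and Hadamard's lemma,
\begin{align}\label{eq:split}
q(\xi,\eta)=\hat q(s,\eta)+G_1(\eta)\,s+G_2(x)\,\chi
\end{align}
with analytic $G_1$ and $G_2$ such that $G_1(0)=PB$ and $G_2(0)=P$.

Take $x(0)=0$ and $\Delta=0$, and consider any controller that keeps $\|x\|\le R$ for all $y_\rd\in\mathcal R_\rho$.
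We eliminate the term that is linear in $e_s$ by setting
\begin{align}\label{eq:z}
z=h(\eta)-Dh(\eta)\,G_1(\eta)\,\iota.
\end{align}
From \eqref{eq:tangent} and \eqref{eq:split},
\begin{align*}
\dot z=M(s,\eta)\,h(\eta)+Dh\,\big(G_1s_\rd+G_2\chi_\rd+G_2e_\chi\big)-\tfrac{\rd}{\rd t}\big(Dh\,G_1\big)\,\iota.
\end{align*}
The matrices $M$, $Dh$, $G_1$ and $G_2$ are within $CR$ of their values at the origin.
Also, $\dot\eta$ is bounded and $\|h(\eta)-z\|\le C\|e_\chi\|$.
Therefore
\begin{align*}
\|\dot z-\bar Qz-HP\xi_\rd\|\le CR\big(\|z\|+\rho\big)+C\|e_\chi\|.
\end{align*}
This estimate does not involve $u$.
If $CR_0\le\theta$, Lemma~\ref{lem:causal} yields a reference in $\mathcal R_\rho$ with
\begin{align}\label{eq:floor}
\limsup_{t\to\infty}\|e_\chi(t)\|\ge c\rho.
\end{align}

\noindent iv) Statement c) and the lower bound in b):
Taylor's formula and the equivalence of norms on polynomials give, for $0\le j<p$ and $\tau>0$,
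\begin{align}\label{eq:landau}
|f^{(j)}(t)|\le C\Big(\tau^{-j}\sup_{[t,t+\tau]}|f|+\tau^{p-j}\operatorname*{ess\,sup}_{[t,t+\tau]}|f^{(p)}|\Big).
\end{align}
Let a controller achieve precision $r\le1$, and use \eqref{eq:floor} with $k=\nu+1$.
We apply \eqref{eq:landau} to $f=y_i-y_{\rd,i}$ for large $t$, where $|f|\le2r$.

A chain with $n_i>\nu$ contributes the derivatives of order $j\le n_i-2$ to $e_\chi$, and $|f^{(n_i-1)}|\le2R$.
With $p=n_i-1$ and $\tau=r^{1/p}$, these derivatives are at most $Cr^{1/\bar n}$.

If $\nu=1$, the remaining chains have $n_i=1$ and contribute only $f$ itself.
Then \eqref{eq:floor} gives $c\rho\le Cr^{1/\bar n}$, which proves c).

Let $\nu\ge2$, and let the controller have finite effort $\bar u$.
A chain with $n_i\le\nu$ contributes the derivatives of order $j\le n_i-1$, and $|f^{(n_i)}|\le C(1+\bar u)$.
Using \eqref{eq:landau} with $p=n_i$, we obtain for every $\tau\le1$
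\begin{align*}
c\rho\le C\big(r^{1/\bar n}+r\,\tau^{1-\nu}+(1+\bar u)\,\tau\big).
\end{align*}
Take $\tau=(C_4r/\rho)^{1/(\nu-1)}$ with $C_4$ large.
For small $r$, the first two terms on the right add up to at most $c\rho/2$.
Hence $1+\bar u\ge c\,\rho^{\nu/(\nu-1)}r^{-1/(\nu-1)}$, which proves the lower bound.\hfill$\square$

\medskip\noindent
\textbf{Proof of Corollary~\ref{cor:minphase}:}
Theorem~\ref{thm:main} shows that a) and b) are equivalent, and step ii) of its proof shows that a) implies c).
If a) fails, \eqref{eq:floor} holds for $k=\bar n+1$. In that case $e_\chi=\xi-\xi_\rd$, so c) fails.\hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:generic}:}
The subspace $\mathcal V_n$ is $Q$-invariant and contains $q_2(0)$.
It thus contains the controllable subspace of $(Q,q_2(0))$, and hence $\mathcal E^+$. So $\nu=n$.

\noindent i) Upper bound:
A quadratic Lyapunov function for $Q+\bar qL$ gives a norm $|\cdot|_*$ and $\gamma\in(0,1)$ with $|I+\eps(Q+\bar qL)|_*\le1-\gamma\eps$ for small $\eps$.
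Fix $\kappa>0$ such that $|L\eta|\le1$ whenever $|\eta|_*\le\kappa$.
Put $\tilde\eta_l=\eta(t_l)-\bar\eta$.

If $|\tilde\eta_l|_*\le\kappa\sigma^2$, then \eqref{eq:explicit} is well defined, $s_l^2\le2\sigma^2$ and $\|\eta(t_l)\|\le C\sigma^2$.
By \eqref{eq:averaged}, the vector $f_{s_l}(\eta(t_l))$ then differs by at most $C\sigma^3$ from $Q\eta(t_l)+\bar qs_l^2=(Q+\bar qL)\tilde\eta_l$.
So \eqref{eq:euler} gives
\begin{align*}
|\tilde\eta_{l+1}|_*\le(1-\gamma\eps)\,|\tilde\eta_l|_*+C\eps\,(\sigma^3+\rho+\eps).
\end{align*}
By \eqref{eq:startup}, the initial value at $t_l=1$ is at most $C(\rho+\eps)$.

Let $\eps\le\rho$ and $\sigma^2=C_5\rho$. Choose first $C_5$ large and then $c_1$ small.
Then $C(\sigma^3+\rho+\eps)\le\gamma\kappa\sigma^2$, so $|\tilde\eta_l|_*\le\kappa\sigma^2$ for all $l$ by induction.
Moreover $\|x\|\le C\sigma<R$, so Lemma~\ref{lem:estimates} applies for all time.
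It bounds the output error for $t\ge1$ by $C\sigma\eps^{n-1}$ and the effort by $C\sigma/\eps$.
For small $r$ we can take $\eps$ of order $(r/\sigma)^{1/(n-1)}$. The effort is then at most $C(\sigma^n/r)^{1/(n-1)}$.

\noindent ii) Lower bound and statement b):
Repeat step iii) of the proof of Theorem~\ref{thm:main} with $s=\xi_n$, but with $h(\eta)=\eta$ in \eqref{eq:z}.
In place of \eqref{eq:tangent}, use
\begin{align*}
\|\hat q(s,\eta)-Q\eta\|\le CR\|\eta\|+Cs^2,\qquad s^2\le2e_s^2+2R\rho.
\end{align*}
This gives
\begin{align*}
\|\dot z-Qz-P\xi_\rd\|\le CR\big(\|z\|+\rho\big)+C\big(\|e_\chi\|+e_s^2\big).
\end{align*}
By Lemma~\ref{lem:causal} with $H=I$, some reference has $\limsup(\|e_\chi\|+e_s^2)\ge c\rho$.
As before, $\limsup\|e_\chi\|\le Cr^{1/n}$.
For small $r$ we conclude that $\limsup|e_s|\ge c\sqrt\rho$.
Since $|e_s|\le2R$, this proves b).

For effort $\bar u$, inequality \eqref{eq:landau} with $j=n-1$ and $p=n$ gives
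\begin{align*}
c\sqrt\rho\le C\big(r\,\tau^{1-n}+(1+\bar u)\,\tau\big).
\end{align*}
Taking $\tau=(C_6r/\sqrt\rho)^{1/(n-1)}$ with $C_6$ large yields $1+\bar u\ge c\,(\rho^{n/2}/r)^{1/(n-1)}$.
For small $r$ this is the lower bound in a).\hfill$\square$

\medskip\noindent
\textbf{Proof of Corollary~\ref{cor:generic}:}
The argument for \eqref{eq:hautus}, with $H=I$, applies to every eigenvalue $\lambda$ of $Q$.
For $m=1$ it shows that the scalar linear functional $\ell\mapsto\ell P(\lambda I-A)^{-1}B$ is injective on the left eigenspace.
So this eigenspace is spanned by a single row $\ell_\lambda$.
By the Hautus test, $(Q,q_2(0))$ is controllable unless $\ell_\lambda q_2(0)=0$ for some $\lambda$.
Controllability implies $\mathcal V_2=\R^{n_\eta}$.\hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:cart}:}
Put $e=y-y_\rd$, $\beta=\ddot y_\rd+\sin\vartheta$ and $\omega=\dot\varphi+\dot e\cos\varphi$. Then \eqref{eq:cart} gives
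\begin{subequations}\label{eq:relative}
\begin{align}
\dot\varphi&=\omega-\dot e\cos\varphi,\\
\dot\omega&=\cos\vartheta\,\sin\varphi-\beta\cos\varphi-\dot e\,\omega\sin\varphi+\dot e^2\sin\varphi\cos\varphi.
\end{align}
\end{subequations}

\noindent i) Sufficiency:
Let $\rho<\sin\vartheta$. Choose $\bar\varphi\in(0,\pi/2)$ with $\cos\vartheta\,\tan\bar\varphi<\sin\vartheta-\rho$, and start the pendulum at rest at $\bar\varphi$.
Use \eqref{eq:mfc} and \eqref{eq:vibration} from $t=0$ on, with
\begin{align*}
s_l^2=\left.\frac{\beta\cos\varphi-\cos\vartheta\,\sin\varphi-(\varphi-\bar\varphi)-2\omega}{\mu_2\,\sin\varphi\,\cos\varphi}\right|_{t=t_l}.
\end{align*}
Since $\beta\ge\sin\vartheta-\rho$, the right-hand side is positive and bounded while $X=(\varphi-\bar\varphi,\omega)^\top$ is in a fixed small neighbourhood of $0$.
As in Lemma~\ref{lem:estimates}, we then have $e=O(\eps)$ and $\dot e=s_l\,w(t/\eps)+O(\eps)$.
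The constants may depend on $\rho$, $J$ and $\bar\varphi$, but not on the reference.
Over one period, $\beta$ and $X$ change by $O(\eps)$.
Integrating \eqref{eq:relative} gives
\begin{align*}
X(t_{l+1})=X(t_l)+\eps\begin{bmatrix}0&1\\-1&-2\end{bmatrix}X(t_l)+O(\eps^2),\qquad X(0)=0.
\end{align*}
The matrix is Hurwitz. For small $\eps$, induction therefore gives $X=O(\eps)$ for all time, and b) follows.

\noindent ii) Necessity:
Suppose that b) holds and $\rho\ge\sin\vartheta$.
Let $\phi\not\equiv0$ be a smooth function supported in $(0,1)$ with $0\le\phi\le\rho$ and $|\dot\phi|\le J$.
For $j\in\mathbb N$, the two references with $\beta=0$ and $\beta=\phi(\cdot-j)$ are admissible.
Apply a controller for $r=1/j$ to both, with $\Delta=0$, and shift time so that $t=j$ becomes $t=0$.
By causality, the two solutions agree for $t\le0$.

The functions $\varphi$ and $\omega$ and their derivatives are bounded uniformly in $j$.
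Along a subsequence, they converge locally uniformly on $\R$ for both solutions.
Since $e\to0$ uniformly and $\dot e$ is bounded, we may also assume that $\dot e\to0$ and $\dot e^2\to\mu\ge0$ in the weak-$*$ sense.
By \eqref{eq:relative}, each of the two limits satisfies
\begin{align*}
\ddot\varphi=\kappa(t)\,\varphi-\beta\cos\varphi,\qquad\kappa=\big(\cos\vartheta+\mu\cos\varphi\big)\frac{\sin\varphi}{\varphi},
\end{align*}
with its own $\mu$. The function $\kappa$ is bounded and positive because $|\varphi|\le\varphi_{\max}$.

For the first limit, $\beta=0$ and $(\varphi^2)''=2\dot\varphi^2+2\kappa\varphi^2\ge0$.
A bounded convex function on $\R$ is constant, so $\varphi\equiv0$.
The second limit therefore vanishes for $t\le0$, and it has $\beta=\phi\ge0$.
Successive approximation in the integral equation for $\varphi$, whose kernel is non-negative, shows that $\varphi\le0$.
Hence $\ddot\varphi\le-\phi\cos\varphi_{\max}$, and $\varphi\to-\infty$.
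This contradicts $|\varphi|\le\varphi_{\max}$.\hfill$\square$

\end{document}
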